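# RESOLVENT ERROR DETERMINES PATH ERROR FOR DIFFUSIONS ON IMPLICIT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion on a manifold known only through samples can be simulated by first estimating its generator. Recent work proposes strong-resolvent convergence as a sufficient condition for convergence of the simulated paths. We replace this qualitative criterion by a two-sided, non-asymptotic bound. For every strong Markov approximation, the path-space Wasserstein error is equivalent, up to logarithmic factors, to the resolvent error plus the size of the jumps. No reversibility, mixing or convergence of coefficients is assumed, and at least one logarithm is necessary. We also show that the original criterion fails as stated, because turning a generator matrix into an ambient SDE can change the limit, and we give two corrected constructions. Finally, we obtain a path-space rate for Diffusion Maps graphs throughout the bandwidth range of the original work.

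## 1 INTRODUCTION

A diffusion is determined by its generator. When the underlying manifold is available only as a point cloud, it is therefore natural to estimate the generator and simulate a process from the estimate. In [1], the first two local moments of an estimated generator are used as the coefficients of an ambient SDE, called an Implicit Manifold-valued Diffusion (IMD). Theorem 1 of [1] asserts that strong-resolvent convergence of the estimates implies weak convergence of the IMDs on path space. It gives neither a rate nor a converse.

A resolvent describes the position of a process at one exponential time. A path law describes all times jointly, so small resolvent errors could accumulate. This leads to the question:

> *How much accuracy is lost in passing from the resolvent to the law of the whole path?*

We show that the loss is only logarithmic. Section 3 fixes the setting and Section 4 defines the two errors. Section 5 compares them, and Section 6 treats estimators built from point clouds. Proofs are in the appendices. Our contributions are as follows.

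- For any strong Markov approximation, the worst-case resolvent-and-jump error $\rho$ and the worst-case path error $W$ satisfy $c\rho\le W\le C\rho\log^4(2/\rho)$. The upper bound also holds from each starting point separately.
- Under an almost sure error bound, the exponent improves to 3 and the Markov property can be dropped. No exponent below 1 is possible.
- We give a counterexample to [1, Theorem 1] and two corrected versions with rates.
- For the graph estimators of [1], we prove a non-asymptotic path-space bound under the bandwidth condition used there.

## 2 RELATED WORKS

**Operator convergence.** The qualitative passage from resolvents to semigroups and processes is the Trotter–Kato–Kurtz theory [8]. Gess and Konarovskyi [11] develop a quantitative, path-dependent generator comparison for smooth functionals of a trajectory. We treat all bounded Lipschitz functionals, and the generators need not be close on smooth functions.

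**Strong approximation.** Komlós, Major and Tusnády [12] couple random walks to Brownian motion with logarithmic error. Extensions to dependent sums use structure such as independent innovations [3] or geometric ergodicity [17]. For chains approximating diffusions, see [2] in dimension one and [13] for an approach through transition densities.

The closest use of our type of hypothesis is by Merlevède and Rio [16], who turn conditional Wasserstein bounds into a coupling block by block. Their best error for $n$ summands is $n^{1/3}$ up to logarithms. After diffusive scaling, with $\rho=n^{-1/2}$, this is $\rho^{1/3}$. We know of no earlier bound that is nearly linear in the one-time error without further structure.

Our proof borrows the dyadic organization of [12], Lindeberg's replacement method, Kurtz's resolvent correctors [14], and coupling through a Girsanov drift [9; 6]. The new step is the induction in Lemma 5.

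**Manifolds from graphs.** García Trillos et al. [10] control spectral errors of graph Laplacians using transport maps. Cheng and Wu [4] obtain uniform fixed-time rates for graph semigroups, which are informative when $N\epsilon^{d+2}\gg\log N$. We combine the transport maps of [10] with Stampacchia's truncation method [18] to control whole paths, including at smaller bandwidths.

## 3 PRELIMINARIES: THE TARGET DIFFUSION

**Notation.** Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. Its inclusion map is $\iota$, its geodesic distance is $d_{\mathcal M}$, and its geodesic balls are $B(x,a)$. Let $\pi:\mathbb R^D\to\mathcal M$ be a Borel nearest-point map. It is Lipschitz near $\mathcal M$, and
$$|\pi z-y|\le C(1\wedge|z-y|)\qquad(z\in\mathbb R^D,\ y\in\mathcal M).\tag{1}$$

The target generator is $\mathcal L=\frac12\Delta_{\mathcal M}+\langle b,\nabla_{\mathcal M}\rangle$, where $b$ is any smooth vector field. We write $P_t$, $p_t$, $R_\lambda=(\lambda-\mathcal L)^{-1}$ and $\mathbb P_x$ for its semigroup, heat kernel, resolvent and path law. With $\beta=\mathcal L\iota$ and $\Pi$ the tangent projection, the target solves
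$$dX_t=\beta(X_t)\,dt+\Pi(X_t)\,dB_t.$$
Constants $c,C$ depend only on $\mathcal M$, $b$ and any indicated subscripts.

**Heat kernel estimates.** We use the standard bounds $p_t\le Ct^{-d/2}$ for $t\le1$, and
$$\|P_tg-g\|_\infty\le C\sqrt t\operatorname{Lip}g,\qquad \|\nabla^jP_tg\|_\infty\le C_j(1\wedge t)^{-(j-1)/2}\operatorname{Lip}g\quad(j\ge1).\tag{2}$$
In particular, $\operatorname{Lip}(\lambda R_\lambda g)\le C\operatorname{Lip}g$.

By [15, Theorem 1.1], there is $r_0\in(0,1]$ such that
$$p_t(z,y)=t^{-d/2}\exp\Big(-\frac{d_{\mathcal M}(z,y)^2}{2t}+\varphi_t(z,y)\Big)\qquad(t\le1,\ d_{\mathcal M}(z,y)\le r_0),\tag{3}$$
where $\varphi_t$ and each of its spatial derivatives are bounded uniformly in $t$. The $\mathbb R^D$-valued map $z\mapsto z+\exp_z^{-1}y$ has zero differential at $y$. We decrease $r_0$ so that this map is $\frac12$-Lipschitz on $B(y,r_0)$ for the Euclidean distance.

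**Synchronous coupling.** Suppose $dZ=\hat b(Z)dt+\hat\sigma(Z)dB$, and
$$|\hat b(z)-\beta(y)|+|\hat\sigma(z)-\Pi(y)|\le K|z-y|+\gamma$$
for every state $z$ and every $y\in\mathcal M$. Drive $X$ by the same Brownian motion. The inequalities of Doob and Grönwall give
$$\mathbb E\sup_{t\le T}|Z_t-X_t|\le C_{K,T}\big(\gamma+|Z_0-X_0|\big).\tag{4}$$

## 4 PATH ERROR AND RESOLVENT ERROR

Let $Z$ be a conservative càdlàg process on a closed set $E\subset\mathbb R^D$, strong Markov for its usual augmented filtration. Write $\widehat R_\lambda$ for its resolvent. Examples include any continuous-time chain on a point cloud and any IMD with Lipschitz coefficients.

**Path error.** Let $\mathcal W$ be the 1-Wasserstein distance on $\mathbb R^D$ for the metric $1\wedge|z-z'|$. Let $\mathcal W_T$ be the one on paths for the metric $1\wedge\sup_{t\le T}|\omega_t-\omega'_t|$. It metrizes weak convergence on $C([0,T],\mathbb R^D)$. Set
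$$W_T(z)=\mathcal W_T\big(\operatorname{Law}_z(Z),\mathbb P_{\pi z}\big).$$

**Resolvent error.** Define
$$r(z)=\sup_{\lambda\ge1}\mathcal W\big(\lambda\widehat R_\lambda(z,\cdot),\ \lambda R_\lambda(\pi z,\cdot)\big).$$
Letting $\lambda\to\infty$ shows that $r(z)\ge1\wedge\operatorname{dist}(z,\mathcal M)$.

This quantity measures strong-resolvent convergence. For chains on finite sets $E_N\subset\mathcal M$, we have $\max_{E_N}r\to0$ if and only if $\max_{E_N}|\widehat R_1f-R_1f|\to0$ for every continuous $f$. One direction follows from density of the Lipschitz functions. For the other, [8, Theorem 1.6.1] gives convergence of the semigroups uniformly on bounded time intervals, and Arzelà–Ascoli makes it uniform over 1-Lipschitz functions.

Only the errors met along the trajectory will matter. We put
$$\Xi_T=\sup_{t\le T}\max\big\{r(Z_t),\ 1\wedge|Z_t-Z_{t-}|\big\},\qquad \rho_T(z)=\mathbb E_z\Xi_T.$$
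For an IMD, the jump term vanishes.

## 5 OPERATOR CONSISTENCY: A TWO-SIDED BOUND

**Theorem 1.** *Let $Z$ be any process as in Section 4, and let $T>0$.*

*(i) For every $z\in E$,*
$$W_T(z)\le C_T\,\rho_T(z)\log^4\frac2{\rho_T(z)}.$$
*If $\Xi_T\le\delta\le1$ almost surely when $Z_0=z$, then $W_T(z)\le C_T\,\delta\log^3(2/\delta)$.*

*(ii) Conversely, put $\overline W(z)=\int_0^\infty e^{-t}W_t(z)\,dt$. Then*
$$r(z)\le\overline W(z),\qquad \rho_T(z)\le2W_T(z)+\mathbb E_z\sup_{t\le T}\overline W(Z_t).$$

*(iii) With $\rho=\sup_E\rho_T$,*
$$c_T\,\rho\ \le\ \sup_EW_T\ \le\ C_T\,\rho\log^4(2/\rho).$$

The constants do not depend on $Z$ or $E$. Thus the two errors in (iii) always have the same polynomial order. If $E$ contains points far from $\mathcal M$, parts (i) and (ii) are the informative ones.

The upper bound comes from a result that does not use the Markov property. Let $\mathcal C(\delta)$ be the set of laws of càdlàg $\mathcal M$-valued processes $Y$ that have a deterministic starting point, have jumps of geodesic length at most $\delta$, and satisfy
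$$\Big|\mathbb E\Big[\lambda\int_0^\infty e^{-\lambda s}g(Y_{t+s})\,ds\,\Big|\,\mathcal F_t\Big]-\lambda R_\lambda g(Y_t)\Big|\le\delta\operatorname{Lip}g\quad\text{a.s.}\tag{5}$$
for all $t\ge0$, $\lambda\ge1$ and Lipschitz $g$. Here $(\mathcal F_t)$ is the natural filtration.

**Theorem 2.** *If $0<\delta\le1$ and $Q\in\mathcal C(\delta)$ starts at $x$, then*
$$\mathcal W_T(Q,\mathbb P_x)\le C(1+T)\,\delta\log^3(2/\delta).$$

Coupling consecutive blocks would pass each block's error on to all later times. Instead, we correct the path at every dyadic time scale by a displacement that vanishes outside a short window. Up to logarithms, each correction has size $\delta$ and each time lies in boundedly many windows. Appendix A proves Theorem 2, and Appendix B deduces Theorem 1.

**Sharpness, and the choice of resolvent.** Theorem 1 uses the resolvent of the process that is actually simulated. In [1], the hypothesis concerns a matrix $\widehat{\mathcal L}$, while the simulated process solves
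$$dZ=\hat b\,dt+\widehat A^{1/2}dB,\qquad \hat b=\widehat{\mathcal L}\iota,\qquad \widehat A^{ij}=\widehat{\mathcal L}(\iota^i\iota^j)-\iota^i\widehat{\mathcal L}\iota^j-\iota^j\widehat{\mathcal L}\iota^i,\tag{6}$$
with coefficients extended to $\mathbb R^D$ by nearest-neighbour averaging. One example shows both that this distinction matters and that a logarithm is needed.

**Proposition 1.** *Let $\mathcal M$ be the unit circle and $\mathcal L=\frac12\Delta_{\mathcal M}$. Take an even number $N$ of equally spaced points $x_i$, and put $h=2\pi/N$. Let $\widehat{\mathcal L}_N$ jump from $x_i$ to each neighbour at rate $v_i/(2h^2)$, where $v_i=2$ for even $i$ and $v_i=2/3$ for odd $i$.*

*(a) The chain satisfies $\Xi_T\le Ch$. In particular, $\widehat{\mathcal L}_N\to\mathcal L$ in the strong-resolvent sense.*

*(b) For large $N$, its path error is at least $ch\log(1/h)$.*

*(c) Extend the coefficients (6) by averaging with equal weights over a fixed even number of nearest neighbours. The resulting IMDs converge to the diffusion generated by $\frac43\mathcal L$.*

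These matrices are self-adjoint for the probability weights $1/(Nv_i)$, which converge weakly to the uniform law. Their resolvents converge uniformly, hence also in $L^2$. So [1, Theorem 1] fails under either reading of its hypothesis. The proof is in Appendix C.

## 6 DIFFUSIONS FROM POINT CLOUDS

### 6.1 Two corrected ambient constructions

Resolvent accuracy of a matrix can still be transferred to a continuous ambient process.

**Proposition 2.** *Let $\widehat{\mathcal L}$ generate a chain on a finite set $E\subset\mathcal M$. Suppose that $\max_Er\le\delta\le1$ and that every point of $\mathcal M$ is within $\delta$ of $E$. Let $n(z)$ be a nearest point of $E$ to $z$.*

*(a) (Fitting the resolvent.) Let $Z'$ be a continuous process as in Section 4, with resolvent $R'_\lambda$. Suppose*
$$\mathcal W\big(\lambda R'_\lambda(z,\cdot),\lambda\widehat R_\lambda(n(z),\cdot)\big)\le K\delta$$
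*for all its states $z$ and all $\lambda\ge1$. Then its path error is at most $C_{K,T}\,\delta\log^3(2/\delta)$. Such processes exist when $K\ge C$.*

*(b) (An explicit SDE.) Fix an integer $m\ge1$, and set*
$$\lambda=\delta^{-1/(m+1)},\qquad\widetilde{\mathcal L}=-\lambda\sum_{j=1}^m(I-\lambda\widehat R_\lambda)^j.$$
*Form $\tilde b,\widetilde A$ from $\widetilde{\mathcal L}$ as in (6). Extend them to $\mathbb R^D$ with weights proportional to $(\operatorname{dist}(z,E)+\delta-|z-x_i|)_+$. From every starting point on $\mathcal M$, the solution of $dZ=\tilde b\,dt+\widetilde A\,dB$ has path error at most $C_{m,T}\,\delta^{m/(m+1)}$.*

No square root is needed in (b), because $\widetilde A$ approximates a projection. The proof is in Appendix D.

### 6.2 Non-asymptotic convergence of graph estimators

Let $q$ be a smooth positive probability density on $\mathcal M$, and let $\mu_N$ be the empirical measure of $E=\{x_1,\dots,x_N\}\subset\mathcal M$. Suppose a map $\mathcal T:\mathcal M\to E$ pushes $q\,d\mathrm{vol}$ to $\mu_N$ and moves points by at most $e_N$.

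Let $k(x,y)=\mathbf 1\{|x-y|\le\epsilon\}/(\omega_d\epsilon^d)$, where $\omega_d$ is the volume of the unit ball. For $\alpha\in[0,1]$ and $x\in E$, put
$$a(x)=\Big(\int k(x,y)\,d\mu_N(y)\Big)^{-\alpha},\qquad \widehat{\mathcal L}u(x)=\frac{d+2}{\epsilon^2}\,\frac{\int k(x,y)a(y)(u(y)-u(x))\,d\mu_N(y)}{\int k(x,y)a(y)\,d\mu_N(y)}.$$
This is the Diffusion Maps estimator [5] used in [1]. Its target has drift $b=(1-\alpha)\nabla_{\mathcal M}\log q$.

**Proposition 3.** *If $\eta:=\epsilon+e_N/\epsilon\le c$, then $\max_Er\le C\eta$. Consequently, the graph random walk satisfies*
$$\max_EW_T\le C_T\,\eta\log^3(2/\eta),$$
*and Proposition 2 applies with $\delta=C\eta$. The constants may depend on $q$.*

The condition $\eta\to0$ is exactly the bandwidth condition of [1, Assumption 1]. For i.i.d. samples and $d\ge3$, one may take $e_N\le C(\log N/N)^{1/d}$ with high probability [10]. The bound then tends to zero whenever $(\log N/N)^{1/d}\ll\epsilon\ll1$. The proof is in Appendix E.

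## 7 CONCLUSION AND OUTLOOK

Up to logarithms, a Markov approximation of a smooth manifold diffusion is as accurate on path space as its resolvent and its jumps allow. Path-space guarantees therefore reduce to estimates for a linear equation.

We have not determined the optimal power of the logarithm. In Theorem 2 it lies between 1 and 3. We also do not claim that the graph rate is statistically optimal, or that the uncorrected SDE (6) converges at all the bandwidths of Proposition 3.

## A PROOF OF THEOREM 2

### A.1 Conventions

Since $\mathcal W_T\le1$, we may assume that $\delta$ is small. Put $\ell=A\log(1/\delta)$, where $A\ge1$ is a large constant fixed in Section A.5. The constants $c,C$ below do not depend on $A$, although the smallness threshold for $\delta$ may. A quantity is *negligible* if it is at most $Ce^{-c\ell}$.

For $0\le k\le K$, set
$$\tau_k=2^k\delta^2\ell^2,\qquad S_k=\ell\tau_k,\qquad a_k=\ell\sqrt{\tau_k},$$
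where $K$ is the last index with $a_K\le r_0/3$. Then $K\le2\log_2(1/\delta)$, $\tau_K\asymp\ell^{-2}$ and $S_K\le1/\ell$.

The class $\mathcal C(\delta)$ contains every $\mathbb P_x$. It is also stable under conditioning: given $\mathcal F_t$, the law of $Y_{t+\cdot}$ almost surely belongs to $\mathcal C(\delta)$. Indeed, by right-continuity it suffices to check (5) for rational times, rational $\lambda$ and countably many $g$.

Two path laws are *$(w,\kappa)$-close* if they have a coupling such that, outside an event of probability at most $\kappa$, we have $|\omega_t-\omega'_t|\le w(t)$ for all $t\ge0$. All our path spaces are standard Borel. Couplings can therefore be glued, in which case the parameters add. They can also be mixed over a conditioning variable, by Jankov–von Neumann selection.

### A.2 An approximate Dynkin formula

Let $Y$ have law $Q\in\mathcal C(\delta)$ and start at $x$. Stopping times refer to $(\mathcal F_{t+})$. Write
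$$\mathcal D_{\sigma,\sigma'}f=f(Y_{\sigma'})-f(Y_\sigma)-\int_\sigma^{\sigma'}\mathcal Lf(Y_t)\,dt.$$

**Lemma 1.** *If $f$ is smooth, $0<s\le1$, and $\sigma\le\sigma'\le\sigma+s$ are bounded stopping times, then*
$$|\mathbb E[\mathcal D_{\sigma,\sigma'}f\mid\mathcal F_{\sigma+}]|\le3\delta\operatorname{Lip}(f-s\mathcal Lf).$$

*Proof.* Take $\lambda=1/s$ and $g=f-s\mathcal Lf$, so that $\lambda R_\lambda g=f$. Set
$$V_t=\lambda\int_0^\infty e^{-\lambda u}g(Y_{t+u})\,du,\qquad U_t=V_t-f(Y_t).$$
By (5), $|\mathbb E[U_\sigma\mid\mathcal F_{\sigma+}]|\le\delta\operatorname{Lip}g$ at every bounded stopping time. To see this, approximate $\sigma$ strictly from above by discrete stopping times, and use that $U$ is bounded and right-continuous.

Since $V'_t=\lambda U_t+\mathcal Lf(Y_t)$ almost everywhere,
$$\mathcal D_{\sigma,\sigma'}f=U_\sigma-U_{\sigma'}+\lambda\int_\sigma^{\sigma'}U_t\,dt.$$
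Each of the three terms contributes at most $\delta\operatorname{Lip}g$. ∎

**Lemma 2.** *For $1\le\theta\le c/\delta$ and $t,a>0$,*
$$Q\Big(\sup_{s\le t}d_{\mathcal M}(Y_s,x)\ge a\Big)\le\exp(1+C\theta^2t-\theta a).$$

*Proof.* Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ that the distance from $Y_{\sigma_j}$ exceeds $1/(2\theta)$.

Choose a function $0\le f\le1$ that vanishes at $Y_{\sigma_j}$, equals 1 at distance at least $1/(2\theta)$ from it, and satisfies $|\nabla^if|\le C_i\theta^i$. It can be selected from a finite family according to the value of $Y_{\sigma_j}$. Apply Lemma 1 with $s=\theta^{-2}$, truncating $\sigma_j$ if necessary. On $\{\sigma_j<\infty\}$ this gives
$$Q(\sigma_{j+1}-\sigma_j\le c_1\theta^{-2}\mid\mathcal F_{\sigma_j+})\le C(c_1+\delta\theta)\le\tfrac16,$$
provided $c_1$ and $c$ are small.

Thus $\exp(-2\theta^2(\sigma_{j+1}-\sigma_j)/c_1)$ has conditional mean at most $\frac16+e^{-2}<e^{-1}$. It follows that $Q(\sigma_j\le t)\le e^{C\theta^2t-j}$. Including its overshoot, each step moves the path by at most $1/\theta$. Take $j=\lfloor\theta a\rfloor$. ∎

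### A.3 A density estimate

Let $H_k(Q)$ be the law of the process that follows $Y$ until time $\tau_k$ and then continues as the target diffusion. Lemma 2, with $\theta$ a small multiple of $\tau_k^{-1/2}$, shows that under both $H_k(Q)$ and $\mathbb P_x$,
$$\text{the probability of leaving }B(x,a_k)\text{ by time }S_k\text{ is negligible.}\tag{7}$$

**Lemma 3.** *Write $\tau,S,a$ for $\tau_k,S_k,a_k$. For $y\in B(x,a)$,*
$$\Big|\frac{\mathbb E\,p_{S-\tau}(Y_\tau,y)}{p_S(x,y)}-1\Big|\le\frac{C\delta}{\sqrt\tau}.$$

*Proof.* For $t\le\tau$, put $f_t(z)=p_{S-t}(z,y)/p_S(x,y)$. Then $f_0(x)=1$ and $(\partial_t+\mathcal L)f=0$. Since $a^2/S=\ell$, we have $f\le Ce^{\ell/2}$ everywhere.

We also have $a/S=\tau^{-1/2}$ and $d_{\mathcal M}(x,y)^2-d_{\mathcal M}(z,y)^2\le2a\,d_{\mathcal M}(x,z)$. Hence (3) gives
$$|\nabla^jf_t(z)|\le C_j\tau^{-j/2}e^{d_{\mathcal M}(x,z)/\sqrt\tau}\qquad(z\in B(x,2a),\ j\ge0).\tag{8}$$

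Take a maximal $\sqrt\tau$-separated set $(z_i)$. Take a partition of unity $(\chi_i)$ subordinate to the balls $B(z_i,2\sqrt\tau)$, with $|\nabla^j\chi_i|\le C_j\tau^{-j/2}$. Define
$$\sigma=\tau\wedge\inf\{t:d_{\mathcal M}(Y_t,x)>a\},\qquad \sigma_i=\sigma\wedge\inf\{t:d_{\mathcal M}(Y_t,z_i)<3\sqrt\tau\}.$$
Jumps are shorter than $\sqrt\tau$. So if $\sigma_i>0$, the path avoids the support of $\chi_i$ on all of $[0,\sigma_i]$. Writing $f_t=f_0+\int_0^t\partial_uf_u\,du$ and using Fubini's theorem, we obtain
$$f_\sigma(Y_\sigma)-1=\sum_i\Big[\mathcal D_{\sigma_i,\sigma}(\chi_if_0)+\int_0^\tau\mathcal D_{(\sigma_i\vee u)\wedge\sigma,\,\sigma}(\chi_i\partial_uf_u)\,du\Big].$$

Only balls contained in $B(x,2a)$ contribute, and the $i$th term vanishes unless $\sigma_i<\sigma$. Put $n_i=d_{\mathcal M}(x,z_i)/\sqrt\tau$. Lemma 1 with $s=\tau$, together with (8), bounds the absolute value of the expectation of that term by
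$$C\delta\tau^{-1/2}e^{n_i}\,Q(\sigma_i<\sigma).$$
Lemma 2 with $\theta=2/\sqrt\tau$ bounds the last probability by $Ce^{-2n_i}$. At most $Cn^d$ indices satisfy $n_i\le n$, for $n\ge1$. Summing gives $|\mathbb Ef_\sigma(Y_\sigma)-1|\le C\delta/\sqrt\tau$.

Finally, $Q(\sigma<\tau)\le Ce^{-2\ell}$. Replacing $\sigma$ by $\tau$ therefore changes the expectation by at most $Ce^{-3\ell/2}\le C\delta$. ∎

The ratio in Lemma 3 is the density of the time-$S_k$ marginal of $H_k(Q)$ with respect to that of $\mathbb P_x$. Replace it by 1 outside $B(x,a_k)$, and normalize it to a probability density $g_{k,Q}$. By (7), the normalizing constant differs negligibly from 1. For large $A$ we therefore have, everywhere on $\mathcal M$,
$$|g_{k,Q}-1|\le\eta_k:=C\delta/\sqrt{\tau_k}\le C/\ell.\tag{9}$$
Define the path law
$$\overline H_k(Q)=g_{k,Q}(\omega_{S_k})\,\mathbb P_x.$$
Both $H_k(Q)$ and $\overline H_k(Q)$ evolve as the target after $S_k$. Their restrictions to $[S_k,\infty)$ are at negligible total variation distance.

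### A.4 Removing a density without moving the future

**Lemma 4.** *Let $S=S_k$, and let $h$ be a probability density with respect to $\mathbb P_x$ such that $|h-1|\le\eta\le1/8$. Put $\bar h=\mathbb E_x[h\mid\omega_t,\ t\ge S]$. Then $h\mathbb P_x$ and $\bar h\mathbb P_x$ are $(C\eta\sqrt{\ell S}\,\mathbf 1_{[0,S)},\ Ce^{-c\ell})$-close.*

*Proof.* The two laws agree on $[S,\infty)$. Sample this part once, condition on it, and write $y=\omega_S$. On $[0,S]$, the second law becomes the target bridge from $x$ to $y$. The first has density $h'=h/\bar h$ with respect to that bridge, and $|h'-1|\le3\eta$.

Realize the bridge on $[0,S)$ as the strong solution of
$$dX=(\beta+V_t)(X)\,dt+\Pi(X)\,dB,\qquad V_t(z)=\nabla_z\log p_{S-t}(z,y).$$
On $B(y,r_0)$, (3) gives $V_t(z)=\exp_z^{-1}(y)/(S-t)+\nabla_z\varphi_{S-t}(z,y)$. By the choice of $r_0$, the singular term is dissipative. Thus
$$\langle z-z',V_t(z)-V_t(z')\rangle\le C|z-z'|^2\qquad(z,z'\in B(y,r_0)).\tag{10}$$

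Let $h_t=\mathbb E[h'(X)\mid B_s,\ s\le t]$, and write $dh_t=h_tu_t\cdot dB_t$. After any stopping time, the conditional mean of the remaining quadratic variation of $h_t$ is at most $9\eta^2$. So each further increase of $9e\eta^2$ has conditional probability at most $1/e$. Since $h_t\ge1/2$, outside a negligible event we have
$$\int_0^S|u_t|^2dt\le C\eta^2\ell,\qquad\text{hence}\qquad\int_0^S|u_t|\,dt\le C\gamma,\quad\gamma:=\eta\sqrt{\ell S}.$$

Now weight the probability measure by $h'(X)\le2$. Negligible events remain negligible, and $\widetilde B=B-\int u\,dt$ is a Brownian motion. Let $X'$ solve the bridge equation driven by $\widetilde B$. Then $(X,X')$ couples the two conditional laws.

By Itô's formula and (10), as long as both paths remain in $B(y,r_0)$,
$$\log\Big(1+\frac{|X_t-X'_t|^2}{\gamma^2}\Big)\le CS+\frac1\gamma\int_0^S|u_s|\,ds+N_t.$$
Here $N$ is a continuous martingale with $N_0=0$ and $\langle N\rangle_S\le CS\le C/\ell$. Thus $\sup N\le1$ outside a negligible event, and then $|X_t-X'_t|\le C\gamma$.

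After integration over the common future, both paths have laws bounded by $2\mathbb P_x$. By (7), outside a negligible event both stay in $B(x,a_k)$, which is then contained in $B(y,r_0)$. ∎

### A.5 Induction over time scales

Define functions on $\mathbb R$ by
$$w_0=C\delta\ell^2\,\mathbf 1_{[0,S_0)},\qquad w_{k+1}(t)=w_k(t)+w_k(t-\tau_k)+C\delta\ell\,\mathbf 1_{[0,S_{k+1})}(t).$$
Set $\kappa_0=Ce^{-c\ell}$ and $\kappa_{k+1}=6\kappa_k+Ce^{-c\ell}$. Since $S_k+\tau_k\le S_{k+1}$, each $w_k$ vanishes outside $[0,S_k)$.

**Lemma 5.** *For every $k\le K$ and every $Q\in\mathcal C(\delta)$, the laws $H_k(Q)$ and $\overline H_k(Q)$ are $(w_k,\kappa_k)$-close.*

*Proof.* For $k=0$, couple the paths to agree from time $S_0$ on, outside a negligible event. By (7) and (9), outside another negligible event both stay within $a_0=\delta\ell^2$ of $x$ until that time.

Assume the claim at level $k$, and write $\tau=\tau_k$, $S=S_k$. Let $\xi$ follow $Y$ until $\tau$ and the target afterwards, so that $\xi\sim H_k(Q)$. Let $Q'\in\mathcal C(\delta)$ be the conditional law of $Y_{\tau+\cdot}$ given $\mathcal F_\tau$. Put
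$$G=g_{k,Q'}(\xi_{\tau+S}).$$
Then $\mathbb E[G\mid\mathcal F_\tau]=1$ and $|G-1|\le\eta_k$.

*The second half-block.* Apply the induction hypothesis to $Q'$, conditionally on $\mathcal F_\tau$. It shows that $H_{k+1}(Q)$ is $(w_k(\cdot-\tau),\kappa_k)$-close to the law of $\xi$ under the measure weighted by $G$.

*The first half-block.* Apply the induction hypothesis to $Q$. On an extension of the unweighted probability space, it gives a path $\xi'\sim\overline H_k(Q)$ that is within $w_k$ of $\xi$, outside an event of probability at most $\kappa_k$.

Weight this entire coupling by $G\le2$. Its failure probability is now at most $2\kappa_k$. The law of $\xi'$ becomes $h\mathbb P_x$, where
$$h(\omega)=g_{k,Q}(\omega_S)\,\mathbb E[G\mid\xi'=\omega],\qquad|h-1|\le3\eta_k.$$
Combining the two steps,
$$H_{k+1}(Q)\ \text{ and }\ h\mathbb P_x\ \text{ are }\ \big(w_k+w_k(\cdot-\tau),\,3\kappa_k\big)\text{-close}.\tag{11}$$

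*Removing the density.* Apply Lemma 4 at level $k+1$. It moves $h\mathbb P_x$ to $\bar h\mathbb P_x$ with a displacement supported in $[0,S_{k+1})$, of size
$$C\eta_k\sqrt{\ell S_{k+1}}\le C\delta\ell.$$

*Identifying the result.* The displacement in (11) vanishes from time $S_{k+1}$ on. The restrictions of $\bar h\mathbb P_x$ and $\overline H_{k+1}(Q)$ to $[S_{k+1},\infty)$ are therefore within $3\kappa_k+Ce^{-c\ell}$ in total variation. Both laws have densities with respect to $\mathbb P_x$ that depend only on this part of the path. So the same bound holds for the full laws. Gluing the couplings proves the claim at level $k+1$. ∎

**Conclusion.** Since $6^K\le\delta^{-6}$, we can fix $A$ so large that $\kappa_K\le C\delta$.

Let $Q_j$ follow $Y$ until time $j\tau_K$ and the target afterwards. Then $Q_0=\mathbb P_x$, and $Q_J$ agrees with $Q$ on $[0,T]$ for $J=\lceil T/\tau_K\rceil\le C(1+T)\ell^2$.

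Condition on $\mathcal F_{j\tau_K}$ and apply Lemma 5. By (9), the remaining density can be discarded at a total variation cost of $\eta_K\le C\delta\ell$. Thus $Q_{j+1}$ and $Q_j$ are $(w_K(\cdot-j\tau_K),\,C\delta\ell)$-close.

Glue these $J$ couplings. The total failure probability is at most $C(1+T)\delta\ell^3$. When the recursion for $w_K$ is expanded, the level-$k$ windows have length $\ell\tau_k$ and start at distinct multiples of $\tau_k$. Each time therefore lies in at most $\ell+1$ windows of each level, and
$$\sum_{j<J}w_K(t-j\tau_K)\le(\ell+1)\big(C\delta\ell^2+CK\delta\ell\big)\le C\delta\ell^3.$$
This proves Theorem 2. ∎

## B PROOF OF THEOREM 1

### B.1 The upper bound

Fix $z$ and write $\Xi=\Xi_T$. Suppose first that $\rho=\rho_T(z)>0$. Let $M_t=\mathbb E_z[\Xi\mid\mathcal F_t]$ be the càdlàg martingale in the filtration of $Z$. The running supremum defining $\Xi$ is adapted and increasing. Hence, almost surely, $M_t$ dominates both $r(Z_t)$ and $1\wedge|Z_t-Z_{t-}|$ for all $t\le T$.

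Define
$$\sigma_0=0,\qquad m_k=M_{\sigma_k},\qquad\sigma_{k+1}=T\wedge\inf\{t\ge\sigma_k:M_t>2m_k\}.$$
We have $\mathbb Em_k=\rho$, and $m_k\ge2^k\rho$ on $\{\sigma_k<T\}$. Since $M\le1$, it follows that $\sigma_k=T$ once $k>\log_2(1/\rho)$.

Let $Z^k$ equal $Z$ before $\sigma_k$ and then follow the target from $\pi Z_{\sigma_k}$. The process $Z^0$ has law $\mathbb P_{\pi z}$. On $[0,T]$, the last $Z^k$ differs from $Z$ only at time $T$, at an expected cost of at most $\rho$.

We claim that, conditionally on $\mathcal F_{\sigma_k}$ and on the event $\{\sigma_k<T\}$,
$$\mathcal W_T\big(\operatorname{Law}(Z^k),\operatorname{Law}(Z^{k+1})\big)\le C_T\,m_k\log^3(2/m_k).\tag{12}$$
This is trivial unless $m_k$ is small, which we now assume.

Write $\sigma=\sigma_{k+1}$. Let $Y$ equal $\pi Z$ on $[\sigma_k,\sigma)$ and then follow the target from $\pi Z_{\sigma-}$, using independent noise. On $[\sigma_k,\sigma)$, the process $Z$ stays within $2m_k$ of $\mathcal M$ and has jumps of size at most $2m_k$. So $Y$ is càdlàg, with jumps of size at most $Cm_k$.

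Moreover, $|\pi Z_\sigma-\pi Z_{\sigma-}|\le C\Xi$. By (4), $Y$ can be coupled to $Z^{k+1}$ on $[\sigma_k,T]$ at a conditional expected cost of at most $C_Tm_k$.

It remains to check (5) for $Y$. Let $g$ be 1-Lipschitz and $\lambda\ge1$, and put $u=\lambda R_\lambda g$ and $F=\lambda\widehat R_\lambda(g\circ\pi)$. By (1), $|F-u\circ\pi|\le Cr$. Fix $s\ge0$ and put $t=\sigma_k+s$. On $\{t<\sigma\}$, the strong Markov property gives
$$F(Z_t)=\mathbb E\Big[\lambda\int_t^\sigma e^{-\lambda(v-t)}g(\pi Z_v)\,dv+e^{-\lambda(\sigma-t)}F(Z_\sigma)\,\Big|\,\mathcal F_t\Big].$$
The corresponding conditional expectation for $Y$ is the same expression with $u(\pi Z_{\sigma-})$ in place of $F(Z_\sigma)$. These two terminal values differ by at most $C\Xi$. The error in (5) is therefore at most
$$Cr(Z_t)+C\,\mathbb E[\Xi\mid\mathcal F_t]\le CM_t\le Cm_k.$$
On $\{t\ge\sigma\}$, the error is zero. By the tower property, the bound also holds in the natural filtration of $Y$, given $\mathcal F_{\sigma_k}$.

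The conditional law of $Y_{\sigma_k+\cdot}$ thus lies in $\mathcal C(Cm_k)$, and Theorem 2 gives (12).

Since $m_k\ge\rho$ on $\{\sigma_k<T\}$ and $\mathbb Em_k=\rho$, each stage costs at most $C_T\rho\log^3(2/\rho)$. There are at most $1+\log_2(1/\rho)$ stages. This proves the first assertion of (i).

If $\Xi\le\delta$, the same argument works with the constant process $M\equiv\delta$, and there is only one stage. This proves the second assertion. Letting $\delta\downarrow0$ also covers the case $\rho=0$.

### B.2 The converse bounds

By convexity of $\mathcal W$ and monotonicity of $W_t$ in $t$, for $\lambda\ge1$,
$$\mathcal W\big(\lambda\widehat R_\lambda(z,\cdot),\lambda R_\lambda(\pi z,\cdot)\big)\le\int_0^\infty e^{-t}W_{t/\lambda}(z)\,dt\le\overline W(z).$$
A jump of $Z$ is at most twice the uniform distance from $Z$ to any continuous path. The jump term therefore contributes at most $2W_T(z)$ to $\rho_T(z)$. This proves (ii).

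For (iii), put $W^*=\sup_EW_T$, and let $\widehat P_t$ be the semigroup of $Z$. By (1), for $s\le T$,
$$\|\widehat P_s(g\circ\pi)-(P_sg)\circ\pi\|_\infty\le CW^*\operatorname{Lip}g.$$
Telescoping and using (2) extends this bound to every time $t$, with an additional factor $C(1+t/T)$. The Markov property at time $(t-T)_+$ also gives $\mathbb E_z[1\wedge\operatorname{dist}(Z_t,\mathcal M)]\le W^*$.

By Kantorovich duality, the time-$t$ marginals are therefore within $C(1+t/T)W^*$ in $\mathcal W$. Integrating against $\lambda e^{-\lambda t}$ gives $\sup_Er\le C_TW^*$. Together with the bound on jumps, this proves the lower bound in (iii). The upper bound follows from (i). ∎

## C PROOF OF PROPOSITION 1

**(a)** For smooth $f$, put $f_N(x_i)=f(x_i)+(-1)^ih^2f''(x_i)/8$. Since $v_i(1-(-1)^i/2)=1$, Taylor's formula gives
$$\widehat{\mathcal L}_Nf_N=\tfrac12f''+O(h^2\|f^{(4)}\|_\infty).$$
Apply this to $f^t=P_{t+h^2}g$, where $g$ is 1-Lipschitz. Then
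$$|f^t_N-P_tg|\le Ch,\qquad|(\partial_t-\widehat{\mathcal L}_N)f^t_N|\le Ch^2(t+h^2)^{-3/2}.$$
The last bound integrates to $O(h)$ over $[0,\infty)$. Duhamel's formula gives $|e^{t\widehat{\mathcal L}_N}g-P_tg|\le Ch$ for all $t$, so $r\le Ch$. Jumps have size at most $h$.

**(b)** We use the long-runs argument of Erdős and Rényi [7]. Fix a small $\gamma>0$, put $n=\lfloor\gamma\log(1/h)\rfloor$, and divide $[0,T]$ into windows of length $s=\gamma^2nh^2$.

From the start of a window, consider the event that the next $n$ jumps are all counterclockwise and each takes time at most $\gamma^2h^2$. Its conditional probability is at least $(\gamma^2/4)^n\ge h$. There are far more than $1/h$ windows. So, with probability tending to one, the chain has oscillation at least $nh/2$ in some window.

With probability tending to one, Brownian motion has oscillation at most $C\sqrt{s\log(1/h)}\le nh/4$ in every window, provided $\gamma$ is small. In any coupling, the paths are thus at distance at least $nh/8$ with probability tending to one.

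**(c)** At the nodes, $\hat b(x_i)=v_i\beta(x_i)+O(h)$ and $\widehat A(x_i)=v_i\Pi(x_i)+O(h)$. For $z\ne0$, the selected neighbours are consecutive. Their number is even, so their values $v_i$ average to $4/3$. Each of them lies within $2|z-y|+Ch$ of any $y\in\mathcal M$. The matrix square root is $\frac12$-Hölder, so
$$|\hat b(z)-\tfrac43\beta(y)|+\big|\widehat A^{1/2}(z)-\sqrt{4/3}\,\Pi(y)\big|\le C\big(|z-y|+\sqrt h\big).$$
At $z=0$, this holds by boundedness.

For fixed $N$, the coefficients are bounded, measurable and uniformly elliptic, so weak solutions exist. Apply (4) with target $\frac43\mathcal L$. Every solution started on the circle is within $C_T\sqrt h$ of that target in $\mathcal W_T$. ∎

## D PROOF OF PROPOSITION 2

**(a)** Letting $\lambda\to\infty$ gives $1\wedge|z-n(z)|\le K\delta$. By (1), $|\pi z-n(z)|\le CK\delta$. The triangle inequality and (2) show that the resolvent error of $Z'$ is at most $C(1+K)\delta$. Theorem 1(i) gives the bound. By the same triangle inequality, the target itself satisfies the hypothesis when $K\ge C$.

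**(b)** Put $G=\lambda R_\lambda$. Telescoping and (2) give $|(\lambda\widehat R_\lambda)^jf-G^jf|\le C_j\delta\operatorname{Lip}f$ on $E$. Since $I-G=-\lambda^{-1}G\mathcal L$, for smooth $f$ we have
$$-\lambda\sum_{j=1}^m(I-G)^jf=\mathcal Lf-(-\lambda)^{-m}G^m\mathcal L^{m+1}f.$$
Hence, on $E$,
$$|\widetilde{\mathcal L}f-\mathcal Lf|\le C_{m,f}(\lambda\delta+\lambda^{-m})=2C_{m,f}\,\delta^{m/(m+1)}.$$
Apply this to the coordinates and their products. At the nodes, $\tilde b$ and $\widetilde A$ are within $C_m\delta^{m/(m+1)}$ of $\beta$ and $\Pi$.

The extended coefficients are bounded and Lipschitz. Every node with positive weight at $z$ lies within $2|z-y|+2\delta$ of any $y\in\mathcal M$. The claim now follows from (4). ∎

## E PROOF OF PROPOSITION 3

The chain is reversible for $\nu=m\mu_N$, where $m(x)=a(x)\int k(x,y)a(y)\,d\mu_N(y)$. Comparing balls of radii $\epsilon\pm e_N$ gives
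$$a=q^{-\alpha}(1+O(\eta)),\qquad m=q^{1-2\alpha}(1+O(\eta)).$$
Write $\partial v=v(y)-v(x)$, and define
$$\mathcal E(u,v)=\frac{d+2}{2\epsilon^2}\iint k\,a(x)a(y)\,\partial u\,\partial v\,d\mu_N^2,\qquad\mathcal V(v)=\frac1\epsilon\iint k\,|\partial v|\,d\mu_N^2.$$
Then $\mathcal E(u,v)=-\langle\widehat{\mathcal L}u,v\rangle_\nu$. Norms of functions on $E$ refer to $\nu$.

**Weak consistency.** For smooth $u$ and arbitrary $v:E\to\mathbb R$, we claim that
$$|\mathcal E(u,v)+\langle\mathcal Lu,v\rangle_\nu|\le C\eta\operatorname{Lip}(u)\,\mathcal V(v)+C\big(\epsilon\|u\|_{C^2}+\epsilon^2\|u\|_{C^4}+\eta\|\mathcal Lu\|_{C^1}\big)\|v\|_1.\tag{13}$$
Pull the integrals back by $\mathcal T$, and put $\tilde v=v\circ\mathcal T$. In $\mathcal E(u,v)$, replacing $a\circ\mathcal T$ by $q^{-\alpha}$ and $u\circ\mathcal T$ by $u$ costs at most $C\eta\operatorname{Lip}(u)\mathcal V(v)$.

Replacing $k(\mathcal Tx,\mathcal Ty)$ by $k(x,y)$ has the same cost. Indeed, the kernels differ only where $\big||x-y|-\epsilon\big|\le2e_N$. Averaging the triangle inequality over points within $3\epsilon/4$ of both $x$ and $y$ gives
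$$\iint_{||x-y|-\epsilon|\le2e_N}|\partial\tilde v|\le C\frac{e_N}\epsilon\iint_{|x-y|\le3\epsilon/4}|\partial\tilde v|\le C\eta\,\epsilon^{d+1}\mathcal V(v).$$

Put $s=q^{1-\alpha}$. Taylor expansion in normal coordinates, in which the odd moments of the ball vanish, gives
$$\frac{d+2}{\epsilon^2}\int k(x,y)s(y)(u(y)-u(x))\,dy=s(x)\mathcal Lu(x)+O\big(\epsilon\|u\|_{C^2}+\epsilon^2\|u\|_{C^4}\big).$$
By symmetry, the modified form equals $-\int\tilde v\,s^2\mathcal Lu$ up to the error allowed in (13). Finally,
$$\langle\mathcal Lu,v\rangle_\nu=\int\tilde v\,s^2\mathcal Lu+O\big(\eta\|\mathcal Lu\|_{C^1}\|v\|_1\big).$$
This proves (13).

**A Sobolev inequality.** If $v$ is supported in $F\subset E$, then
$$\|v\|_1\le C\big(\epsilon+\mu_N(F)^{1/d}\big)\big(\|v\|_1+\mathcal V(v)\big).\tag{14}$$
To prove this, average $\tilde v$ against a smooth normalized kernel of radius $\epsilon/2$. The result $v^*$ satisfies $\|v^*-\tilde v\|_{L^1}\le C\epsilon\mathcal V(v)$ and $\|\nabla v^*\|_{L^1}\le C\mathcal V(v)$. Now apply the embedding $W^{1,1}(\mathcal M)\subset L^{d/(d-1)}(\mathcal M)$ and Hölder's inequality on $\mathcal T^{-1}F$.

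**Truncation.** Let $g$ be 1-Lipschitz, normalized so that $|g|\le C$, and let $\lambda\ge1$. Put
$$g_\epsilon=P_{\epsilon^2}g,\qquad u=\lambda R_\lambda g_\epsilon,\qquad w=\lambda\widehat R_\lambda g_\epsilon-u.$$
By (2) and the identity $\mathcal Lu=\lambda(u-g_\epsilon)$,
$$\operatorname{Lip}u\le C,\qquad\|u\|_{C^2}+\epsilon\|u\|_{C^4}+\|\mathcal Lu\|_{C^1}\le C\lambda.$$
Since $(\lambda-\widehat{\mathcal L})w=\widehat{\mathcal L}u-\mathcal Lu$, (13) yields
$$|\lambda\langle w,v\rangle_\nu+\mathcal E(w,v)|\le C_0\eta\big(\mathcal V(v)+\lambda\|v\|_1\big).\tag{15}$$

Take $v=(w-t)_+$ with $t\ge C_0\eta$, and write $\psi(t)=\mu_N(w>t)$. Then (15) gives $\|v\|_2^2+\mathcal E(v,v)\le C_0\eta\mathcal V(v)$. By Cauchy–Schwarz,
$$\big(\|v\|_1+\mathcal V(v)\big)^2\le C\psi(t)\big(\|v\|_2^2+\mathcal E(v,v)\big).$$
Hence $\|v\|_1+\mathcal V(v)\le C\eta\psi(t)$, and (14) gives
$$\|(w-t)_+\|_1\le C\eta\,\psi(t)\big(\epsilon+\psi(t)^{1/d}\big).$$
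If $\psi(t)\le2^{-j}$, Markov's inequality shows that increasing $t$ by $C\eta(\epsilon+2^{-j/d})$ makes $\psi\le2^{-j-1}$. After $O(\log(1/\epsilon))$ steps, we reach a level $t_1\in[C_0\eta,C\eta]$ with $\psi(t_1)\le c\epsilon^d$.

Every jump distribution has density at most $C\epsilon^{-d}$ with respect to $\mu_N$. For small $c$, it therefore gives mass at least $1/2$ to $\{w\le t_1\}$. Suppose $w$ attains its maximum at $x$ and $w(x)>t_1$. Taking $v=\mathbf 1_{\{x\}}$ in (15), we obtain
$$\frac{w(x)-t_1}{2\epsilon^2}\le-\widehat{\mathcal L}w(x)\le\frac{C\eta}\epsilon.$$
Thus $w\le C\eta$. The same argument applies to $-w$.

Since $\|g-g_\epsilon\|_\infty\le C\epsilon$, we conclude that $\max_Er\le C\eta$. The walk has jumps of size at most $\epsilon$, so Theorem 1(i) gives the path bound. Every point of $\mathcal M$ lies within $e_N\le\eta$ of $E$, so Proposition 2 applies as well. ∎
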